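\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=27mm]{geometry}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=2pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\kut}{\boldsymbol{\mathcal{K}}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\proj}{proj}
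\DeclareMathOperator{\Argmin}{Argmin}

\begin{document}

\title{\bfseries Strong convergence of regular Fej\'erian splitting
methods depends only on the embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract.}
In the geometric framework of Combettes, a monotone inclusion is
embedded in a surrogate inclusion, which is then solved by projecting
onto half-spaces. We show that, once the surrogate operator and its
Hilbert space are fixed, the choice of the half-spaces has no effect
on strong convergence, provided that it obeys a finite energy
condition which we call regularity. If one regular method converges
strongly from every starting point, then all of them do. Under a
uniform version of the condition, polynomial orders of convergence,
measured in the worst case over a ball centered at a solution, are
common to all methods as well. With uniformly bounded parameters, the
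proximal point, forward-backward, forward-backward-forward, warped
resolvent, and projective splitting methods are regular. So is
asynchronous block-iterative projective splitting when its step sizes
are capped. The embedding, on the other hand, does matter. We
construct problems in which strong convergence is gained or lost by
renorming, by passing to the Kuhn--Tucker operator, or by changing
the step size of the Douglas--Rachford algorithm.

\tableofcontents

\section{Introduction}

Let $\HH$ be a real Hilbert space. This paper is concerned with the
following question.

\begin{problem}
\label{prob:1}
Let $M\colon\HH\to2^{\HH}$ be maximally monotone, with
$Z=\zer M\neq\varnothing$, and consider a splitting algorithm whose
iterates converge weakly to a point in $Z$. Decide whether, for this
particular $M$, another algorithm or other parameters can make the
convergence strong, or raise its order.
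\end{problem}

The framework of \cite{Comb24} gives a precise meaning to ``another
algorithm.'' A method is built there in two stages. The
\emph{embedding} selects a Hilbert space and a maximally monotone
operator whose zeros solve the original problem. The
\emph{iterations} perform relaxed projections onto half-spaces which
contain these zeros and are obtained from points in the graphs of the
operators. The second stage leaves much freedom: one chooses a
decomposition of the operator, nonlinear kernels, proximal and
relaxation parameters, blocks, and delays. The resulting sequences
are Fej\'er monotone and converge weakly. Strong convergence is
obtained in \cite{Comb24} through a Haugazeau correction, which gives
up Fej\'er monotonicity. We ask how much the freedom in the second
stage can achieve without such a correction.

Strong convergence has mostly been studied one algorithm at a time.
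It can fail for averaged iterations \cite{Gene75}, the proximal point
algorithm \cite{Gule91}, alternating projections \cite{Hund04}, and
the Douglas--Rachford algorithm \cite{Bui20,Bui26}. It holds for
averaged iterations of odd operators \cite{Bail78} and, on linear
problems, for broad families of fixed point methods
\cite{Bart25,Dao26}. The work closest to ours is the theory of
almost-orbits \cite{Cont19,Miya82,Pass81}, surveyed in \cite{Peyp10}.
It transfers convergence properties between the semigroup generated
by $-M$ and its Euler discretizations, typically for square-summable
step sizes. Splitting methods use step sizes that do not vanish, and
they are not equivalent to the semigroup: for a rotation by a right
angle in the plane, the proximal point algorithm converges and the
semigroup does not. We therefore compare algorithms directly with one
another.

We call a method \emph{regular} if, roughly speaking, its step sizes
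are bounded and its weighted squared residuals have a sum of order at
most $d_Z(x_0)^2$ (Definition~\ref{d:reg}). The half-spaces may
otherwise be chosen in any way, even with full knowledge of $M$ and
$Z$. Our results are the following.

\begin{enumerate}
\item
{\bfseries Strong convergence.}
For each $M$, either all regular methods converge strongly from every
starting point, or none does (Theorem~\ref{t:inv}). In the second
case, given a regularity constant and $\eta\in\left]0,1\right[$,
there is an open set of starting points from which no method with
that constant ever reduces the distance to $Z$ below $1-\eta$ times
its initial value (Theorem~\ref{t:low}).
\item
{\bfseries Order of convergence.}
Suppose that the worst-case error of the proximal point algorithm
over a ball centered in $Z$ has exact order $n^{-a}$. Then the error
of every regular method has order at least $n^{-a}$, and that of
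every uniformly regular method has exactly this order
(Theorem~\ref{t:rate}).
\item
{\bfseries Embeddings.}
For a sum of two operators, synchronous projective splitting
converges strongly from every starting point if and only if the
Douglas--Rachford algorithm with unit step size does
(Theorem~\ref{t:dr}). However, either can succeed while Tseng's
method fails, and conversely. Moreover, strong convergence of the
Douglas--Rachford algorithm can depend on its step size
(Theorem~\ref{t:emb}).
\end{enumerate}

Section~\ref{sec:2} introduces regularity and Section~\ref{sec:3}
proves the invariance principle. Regularity is verified for concrete
methods in Section~\ref{sec:4}. Section~\ref{sec:5} contains the
counterexamples, and Section~\ref{sec:6} discusses the scope of the
results.

\section{Cut sequences}
\label{sec:2}

\subsection{Notation and basic definitions}

Our notation is that of \cite{Livre,Comb24}. In particular,
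$J_M=(\Id+M)^{-1}$ and $d_Z$ is the distance function to $Z$. Unless
stated otherwise, $M$ and $Z$ are as in Problem~\ref{prob:1}. If $U$
is bounded, linear, self-adjoint, and strongly monotone, then $\HH_U$
denotes $\HH$ with the scalar product $\scal{x}{y}_U=\scal{Ux}{y}$,
and $U^{-1}\circ M$ is maximally monotone on $\HH_U$.

We use three facts from \cite[Chapters~5 and~23]{Livre}. For every
$x\in\HH$, $(J_M^nx)_{n\in\NN}$ converges weakly to a point in $Z$.
Next, $J_{\gamma M}x\to\proj_Zx$ as $\gamma\uparrow+\infty$. Finally,
a sequence which is Fej\'er monotone with respect to $Z$ converges
strongly to a point in $Z$ if and only if its distance to $Z$ tends
to $0$.

For $\varepsilon\geq0$, the enlargement of $M$ \cite{Bura97} is
\begin{equation}
M^\varepsilon m=\big\{t^*\in\HH\mid
(\forall(p,p^*)\in\gra M)\;\scal{m-p}{t^*-p^*}\geq-\varepsilon\big\}.
\end{equation}
Both parts of the next lemma are known; see \cite{Bura99} and
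\cite[Section~4.4]{Comb24}. We include their short proofs.

\begin{lemma}
\label{l:enl}
The enlargements have the following properties.
\begin{enumerate}
\item
\label{l:enli}
If $t^*\in M^\varepsilon m$ and
$\tilde t^*\in M^{\tilde\varepsilon}\tilde m$, then
$\scal{m-\tilde m}{t^*-\tilde t^*}\geq
-(\sqrt{\varepsilon}+\sqrt{\tilde\varepsilon})^2$.
\item
\label{l:enlii}
Suppose that $M=W+C$, where $W$ is monotone and $C\colon\HH\to\HH$ is
$\alpha$-cocoercive. Then $Wm+Cx\subset M^\varepsilon m$ for
$\varepsilon=\|x-m\|^2/(4\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:enli}: Let $s\in\left]0,1\right[$ and set
$(v,v^*)=s(m,t^*)+(1-s)(\tilde m,\tilde t^*)$, $p=J_M(v+v^*)$, and
$p^*=v+v^*-p\in Mp$. Then $\scal{v-p}{v^*-p^*}=-\|v-p\|^2\leq0$ and
\begin{align*}
-s\varepsilon-(1-s)\tilde\varepsilon
&\leq s\scal{m-p}{t^*-p^*}+(1-s)\scal{\tilde m-p}{\tilde t^*-p^*}\\
&=\scal{v-p}{v^*-p^*}+s(1-s)\scal{m-\tilde m}{t^*-\tilde t^*}.
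\end{align*}
Divide by $s(1-s)$ and optimize over $s$.

\ref{l:enlii}: Let $w^*\in Wm$ and $(p,p^*)\in\gra M$. Then
\[
\scal{m-p}{w^*+Cx-p^*}\geq\scal{m-p}{Cx-Cp}
\geq\scal{m-x}{Cx-Cp}+\alpha\|Cx-Cp\|^2\geq-\varepsilon.
\qedhere
\]
\end{proof}

\subsection{Regularity}

\begin{definition}
\label{d:cut}
A \emph{cut sequence} for $M$ is a sequence $(x_n)_{n\in\NN}$ in
$\HH$, together with points $m_n,t_n^*\in\HH$ and numbers
$\varepsilon_n,\theta_n\geq0$ such that, for every $n\in\NN$,
\begin{equation}
\label{e:cut}
t_n^*\in M^{\varepsilon_n}m_n,\quad
x_{n+1}=x_n-\theta_nt_n^*,\quad\text{and}\quad
\theta_n^2\|t_n^*\|^2\leq2\theta_n\delta_n,
\end{equation}
where $\delta_n=\scal{x_n-m_n}{t_n^*}-\varepsilon_n$. Its
\emph{residuals} and its \emph{energy} are
\begin{equation}
\rho_n=\sqrt{\|x_n-m_n\|^2+\|t_n^*\|^2+2\varepsilon_n}
\quad\text{and}\quad
E=\sum_{n\in\NN}\theta_n\rho_n^2.
\end{equation}
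\end{definition}

Thus, $x_{n+1}$ is a projection of $x_n$, with relaxation parameter
in $[0,2]$, onto the set
$\{z\in\HH\mid\scal{z-m_n}{t_n^*}\leq\varepsilon_n\}\supset Z$. By
Lemma~\ref{l:enl}\ref{l:enlii}, this includes the graph-based cuts of
\cite[Section~4.4]{Comb24}, for every decomposition $M=W+C$. Since
$\scal{x_n-z}{t_n^*}\geq\delta_n$ for $z\in Z$, we have
\begin{equation}
\label{e:fej}
(\forall z\in Z)\quad\|x_{n+1}-z\|^2\leq\|x_n-z\|^2
-\theta_n\big(2\delta_n-\theta_n\|t_n^*\|^2\big)\leq\|x_n-z\|^2.
\end{equation}
The same inequalities hold with $d_Z$ in place of $\|\cdot-z\|$.

\begin{definition}
\label{d:reg}
Let $K\geq1$. A cut sequence is
\begin{enumerate}
\item
\emph{regular} if $E<+\infty$ and $\varliminf\rho_n=0$;
\item
\emph{$K$-regular} if it is regular, $\sup_n\theta_n\leq K$, and
$E\leq Kd_Z(x_0)^2$;
\item
\emph{uniformly $K$-regular} if, for every $n\in\NN$,
\begin{equation}
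\label{e:unif}
1/K\leq\theta_n\leq K\quad\text{and}\quad
\rho_n^2\leq K\big(2\delta_n-\theta_n\|t_n^*\|^2\big).
\end{equation}
\end{enumerate}
A \emph{(uniformly) $K$-regular method} for $M$ assigns to each
$x_0\in\HH$ a (uniformly) $K$-regular sequence starting at $x_0$,
called an \emph{orbit}. A \emph{(uniformly) regular method} is one
that is (uniformly) $K$-regular for some $K$.
\end{definition}

Condition \eqref{e:unif} implies the last inequality in
\eqref{e:cut}. It is a form of the relative error criterion of
Solodov and Svaiter \cite{Solo99}, with step sizes bounded above and
below. Together with \eqref{e:fej}, it yields
\begin{equation}
\label{e:window}
\theta_n\rho_n^2\leq K\big(d_Z(x_n)^2-d_Z(x_{n+1})^2\big).
\end{equation}
Hence, uniformly $K$-regular sequences are $K$-regular. The proximal
point algorithm $x_{n+1}=J_Mx_n$ is uniformly $2$-regular, with
$m_n=x_{n+1}$, $t_n^*=x_n-x_{n+1}$, $\varepsilon_n=0$, and
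$\theta_n=1$. Note also that every tail of a regular sequence is
regular.

\begin{lemma}
\label{l:lim}
A regular sequence $(x_n)_{n\in\NN}$ converges strongly if and only
if $d_Z(x_n)\to0$.
\end{lemma}
\begin{proof}
Sufficiency follows from Fej\'er monotonicity. Now suppose that
$x_n\to x$. Along a subsequence,
$(m_n,t_n^*,\varepsilon_n)\to(x,0,0)$. Hence
$\scal{x-p}{0-p^*}\geq0$ for every $(p,p^*)\in\gra M$, and maximality
gives $x\in Z$.
\end{proof}

\section{An invariance principle}
\label{sec:3}

\subsection{Overview}

Two methods use different half-spaces and different step sizes, so
their iterates cannot be paired index by index. We pair them instead
through the clock $\sum\theta_n$. Comparing piecewise affine
interpolants by monotonicity is a familiar device in the error
analysis of the backward Euler scheme \cite{Noch00}. The point here
is that, for projection steps, the error terms which involve only one
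of the two sequences have a favorable sign. What remains is bounded
by the geometric mean of the two energies. It is therefore small as
soon as \emph{one} energy is small and the other is bounded.

\subsection{Comparison of two cut sequences}

Let $(x_n)_{n\in\NN}$ be regular, and set
$\tau_n=\sum_{j<n}\theta_j$ and $\tau_\infty=\lim\tau_n$. Define step
functions by
\begin{equation}
(m,t^*,\varepsilon,\rho)(\tau)=(m_n,t_n^*,\varepsilon_n,\rho_n)
\quad\text{for}\quad\tau\in\left[\tau_n,\tau_{n+1}\right[.
\end{equation}
If $\tau_\infty<+\infty$, then
$\sum\|x_{n+1}-x_n\|\leq\sqrt{\tau_\infty E}$ and, by
Lemma~\ref{l:lim}, $x_n\to x_\infty\in Z$. In this case we give the
step functions the value $(x_\infty,0,0,0)$ on
$\left[\tau_\infty,+\infty\right[$. In all cases,
$t^*(\tau)\in M^{\varepsilon(\tau)}m(\tau)$ for every $\tau\geq0$. We
set
\begin{equation}
x(\tau)=x_0-\int_0^\tau t^*(s)\,ds\quad\text{and}\quad
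E(\tau)=\int_0^\tau\rho(s)^2ds\leq E.
\end{equation}
Then $x(\tau_n)=x_n$. Since $d_Z$ is convex, \eqref{e:fej} gives
\begin{equation}
\label{e:path}
(\forall\tau\geq\tau_n)\;\;d_Z(x(\tau))\leq d_Z(x_n),
\quad\text{and}\quad
\varlimsup_{\tau\to+\infty}d_Z(x(\tau))=\lim d_Z(x_n).
\end{equation}

\begin{theorem}
\label{t:cmp}
Let $(x_n)_{n\in\NN}$ and $(\tilde x_n)_{n\in\NN}$ be regular
sequences for $M$, and mark with a tilde the objects attached to the
second one.
\begin{enumerate}
\item
\label{t:cmpi}
For every $\tau\geq0$,
$\|x(\tau)-\tilde x(\tau)\|^2\leq\|x_0-\tilde x_0\|^2
+2\big(E(\tau)\tilde E(\tau)\big)^{1/2}$.
\item
\label{t:cmpii}
$|\lim d_Z(x_n)-\lim d_Z(\tilde x_n)|^2\leq\|x_0-\tilde x_0\|^2
+2(E\tilde E)^{1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:cmpi}: Set $r=x-m$ and $g=\scal{r}{t^*}-\varepsilon$. For
$n\in\NN$ and $s\in[0,\theta_n]$, \eqref{e:cut} yields
\begin{equation}
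\int_{\tau_n}^{\tau_n+s}g=s\delta_n-\frac{s^2}{2}\|t_n^*\|^2\geq0
\end{equation}
and
\begin{equation}
\|x_n-st_n^*-m_n\|^2=\|x_n-m_n\|^2-2s(\delta_n+\varepsilon_n)
+s^2\|t_n^*\|^2\leq\|x_n-m_n\|^2.
\end{equation}
It follows that $\|r\|^2+\|t^*\|^2+2\varepsilon\leq\rho^2$, that $g$
is integrable, and that $\int_0^\tau g\geq0$ for every $\tau\geq0$.
The same is true of the second sequence. By
Lemma~\ref{l:enl}\ref{l:enli}, almost everywhere,
\begin{align}
\frac12\frac{d}{d\tau}\|x-\tilde x\|^2
&=-\scal{m-\tilde m}{t^*-\tilde t^*}
-\scal{r-\tilde r}{t^*-\tilde t^*}\nonumber\\
&\leq-g-\tilde g+\scal{r}{\tilde t^*}+\scal{t^*}{\tilde r}
+2\sqrt{\varepsilon\tilde\varepsilon}\nonumber\\
&\leq-g-\tilde g+\rho\tilde\rho.
\end{align}
The last step is the Cauchy--Schwarz inequality for the triples
$(r,t^*,\sqrt{2\varepsilon})$ and
$(\tilde t^*,\tilde r,\sqrt{2\tilde\varepsilon})$. Integrate over
$[0,\tau]$ and use
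$\int_0^\tau\rho\tilde\rho\leq(E(\tau)\tilde E(\tau))^{1/2}$.

\ref{t:cmpii}: Since $d_Z$ is nonexpansive, this follows from
\ref{t:cmpi} and \eqref{e:path}.
\end{proof}

\subsection{Strong convergence}

A single regular sequence that fails to converge strongly obstructs
all regular methods.

\begin{theorem}
\label{t:low}
Let $(x_n)_{n\in\NN}$ be a regular sequence for $M$ which does not
converge strongly, let $K\geq1$, and let $\eta\in\left]0,1\right[$.
Then there exist $N\in\NN$ and $\zeta>0$ such that every $K$-regular
sequence $(y_n)_{n\in\NN}$ for $M$ with
$\inf_{k\geq N}\|y_0-x_k\|<\zeta$ satisfies
\begin{equation}
(\forall n\in\NN)\quad d_Z(y_n)\geq(1-\eta)d_Z(y_0)>0.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:lim}, $\ell=\lim d_Z(x_n)>0$. Set $\zeta=\eta\ell/4$
and $E_k=\sum_{j\geq k}\theta_j\rho_j^2$. Choose $N$ such that
$d_Z(x_N)\leq\ell+\zeta$ and $4\ell\sqrt{KE_N}\leq3\zeta^2$. Suppose
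that $k\geq N$ and $\|y_0-x_k\|<\zeta$. Then
$0<d_Z(y_0)\leq\ell+2\zeta\leq2\ell$, and the energy of
$(y_n)_{n\in\NN}$ is at most $4K\ell^2$.
Theorem~\ref{t:cmp}\ref{t:cmpii}, applied to $(x_{k+n})_{n\in\NN}$
and $(y_n)_{n\in\NN}$, gives $|\ell-\lim d_Z(y_n)|\leq2\zeta$. Hence
\[
d_Z(y_n)\geq\ell-2\zeta\geq(1-\eta)(\ell+2\zeta)
\geq(1-\eta)d_Z(y_0).\qedhere
\]
\end{proof}

\begin{definition}
The operator $M$ has \emph{property (SC)} on $\HH$ if
$(J_M^nx)_{n\in\NN}$ converges strongly for every $x\in\HH$.
\end{definition}

\begin{theorem}
\label{t:inv}
Let $M\colon\HH\to2^{\HH}$ be maximally monotone, with
$\zer M\neq\varnothing$. The following statements are equivalent.
\begin{enumerate}
\item
\label{t:invi}
$M$ has property (SC).
\item
\label{t:invii}
Some regular method for $M$ converges strongly from every starting
point.
\item
\label{t:inviii}
Every regular sequence for $M$ converges strongly to a zero of $M$.
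\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:inviii}$\Rightarrow$\ref{t:invi}$\Rightarrow$\ref{t:invii}:
The proximal point algorithm is a regular method.

\ref{t:invii}$\Rightarrow$\ref{t:inviii}: If \ref{t:inviii} fails,
then Theorem~\ref{t:low} and Lemma~\ref{l:lim} provide, for each
regular method, an orbit which does not converge strongly.
\end{proof}

\subsection{Order of convergence}

The next result is of interest in Euclidean spaces as well. Fix a
closed ball $D$ centered at a point of $Z$. By \eqref{e:fej}, cut
sequences that start in $D$ remain in $D$. The \emph{error} of a
method is the nonincreasing sequence
$n\mapsto\sup_{x_0\in D}d_Z(x_n)$. We write $\psi(n)\asymp n^{-a}$ if
$(n^a\psi(n))_{n\geq1}$ is bounded above and bounded away from $0$.

\begin{theorem}
\label{t:rate}
Let $\varphi$ be the error of a $K$-regular method for $M$, let
$\psi$ be the error of a uniformly $K$-regular method for $M$, and
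let $a>0$. Set $\nu=\lceil K^2\rceil$ and
$\chi=\sqrt{1-1/(256K^2)}$.
\begin{enumerate}
\item
\label{t:ri}
For all $n,p\in\NN$,
$\psi(n+\nu p)\leq\max\{\chi\psi(n),2\varphi(p)\}$.
\item
\label{t:rii}
If $\varphi(n)=O(n^{-a})$, then $\psi(n)=O(n^{-a})$.
\item
\label{t:riii}
If $\psi(n)\asymp n^{-a}$, then $\inf_{n\geq1}n^a\varphi(n)>0$.
\item
\label{t:riv}
If both methods are uniformly regular, then
$\varphi(n)\asymp n^{-a}\Leftrightarrow\psi(n)\asymp n^{-a}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:ri}: Let $(x_j)_{j\in\NN}$ be an orbit of the second method in
$D$, and let $(\tilde x_j)_{j\in\NN}$ be the orbit of the first
method that starts at $x_n$. Set $d=d_Z(x_n)$,
$d'=d_Z(x_{n+\nu p})$, and $h=\tau_{n+\nu p}-\tau_n$. Since
$h\geq\nu p/K\geq Kp\geq\tilde\tau_p$, \eqref{e:path} gives
$d_Z(\tilde x(h))\leq\varphi(p)$. Now apply
Theorem~\ref{t:cmp}\ref{t:cmpi} to $(x_{n+j})_{j\in\NN}$ and
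$(\tilde x_j)_{j\in\NN}$. In view of \eqref{e:window},
\begin{equation}
\|x_{n+\nu p}-\tilde x(h)\|^2\leq2Kd\sqrt{d^2-d'^2}.
\end{equation}
Suppose that $d'>2\varphi(p)$. Then the left-hand side exceeds
$d'^2/4$, and $s=d'^2/d^2$ satisfies $s^2<64K^2(1-s)$. If $s>\chi^2$,
this gives $1/4<s^2<1/4$. Therefore $d'\leq\chi d$.

For the other items, we iterate \ref{t:ri} to obtain
\begin{equation}
\label{e:iter}
(\forall k\in\NN)\quad
\psi(n+k\nu p)\leq\max\{\chi^k\psi(n),2\varphi(p)\}.
\end{equation}

\ref{t:rii}: Suppose that $\varphi(p)\leq cp^{-a}$ for $p\geq1$. Take
$k$ such that $\chi^k\leq2^{-a}$ and set $b_i=2^{ai}\psi(k\nu2^i)$.
Then \eqref{e:iter} with $p=2^i$ and $n=k\nu p$ gives
$b_{i+1}\leq\max\{b_i,2^{a+1}c\}$. Thus $(b_i)_{i\in\NN}$ is bounded,
and the claim follows because $\psi$ is nonincreasing.

\ref{t:riii}: Suppose that $c_1\leq n^a\psi(n)\leq c_2$ for $n\geq1$,
where $c_1>0$. Take $k$ such that $c_2\chi^k<c_1(1+k\nu)^{-a}$. For
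$p\geq1$, we then have $\psi((1+k\nu)p)>\chi^k\psi(p)$, and
\eqref{e:iter} with $n=p$ forces
$2\varphi(p)\geq c_1(1+k\nu)^{-a}p^{-a}$.

\ref{t:riv}: Take a common constant $K$, and apply \ref{t:rii} and
\ref{t:riii} in both directions.
\end{proof}

\section{Regular splitting methods}
\label{sec:4}

\subsection{Preview}

We now check regularity for concrete methods of \cite{Comb24}. In
each case the constant depends only on bounds on the parameters and
on the constants of the operators. The parameters may therefore be
selected adaptively within these bounds. We write $r_n=x_n-m_n$, and
we allow $\alpha=+\infty$ when the cocoercive operator $C$ is zero.

\subsection{Warped resolvent cuts}

The following is the scheme of \cite[Section~4.5]{Comb24}, with
kernels $V_n-C$ and with $C$ evaluated at the current iterate.

\begin{proposition}
\label{p:warp}
Suppose that $M=W+C$, where $W$ is maximally monotone and $C$ is
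$\alpha$-cocoercive. Let $\eta\in\left]0,1\right[$ and
$\beta_2\geq\beta_1>1/(4\alpha)$. For every $n\in\NN$, let
$V_n\colon\HH\to\HH$ be $\beta_1$-strongly monotone and
$\beta_2$-Lipschitzian, and let $\lambda_n\in[\eta,2-\eta]$. Then the
method
\begin{equation}
\label{e:warp}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
m_n=(V_n+W)^{-1}(V_nx_n-Cx_n)\\
t_n^*=V_nx_n-V_nm_n\\
\varepsilon_n=\|x_n-m_n\|^2/(4\alpha)\\
\theta_n=\lambda_n\delta_n/\|t_n^*\|^2\;\text{if}\;m_n\neq x_n,\;
\text{and}\;\theta_n=1\;\text{otherwise}\\
x_{n+1}=x_n-\theta_nt_n^*
\end{array}
\right.
\end{array}
\end{equation}
is uniformly regular.
\end{proposition}
\begin{proof}
We have $t_n^*\in Wm_n+Cx_n\subset M^{\varepsilon_n}m_n$. If $r_n=0$,
then \eqref{e:unif} is trivial. Otherwise, set
$\beta_0=\beta_1-1/(4\alpha)$. Then
$\beta_1\|r_n\|\leq\|t_n^*\|\leq\beta_2\|r_n\|$ and
$\beta_0\|r_n\|^2\leq\delta_n\leq\beta_2\|r_n\|^2$. Hence
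\[
\frac{\eta\beta_0}{\beta_2^2}\leq\theta_n\leq
\frac{2\beta_2}{\beta_1^2},\quad
2\delta_n-\theta_n\|t_n^*\|^2\geq\eta\beta_0\|r_n\|^2,\quad
\rho_n^2\leq\Big(1+\beta_2^2+\frac{1}{2\alpha}\Big)\|r_n\|^2,
\]
which gives \eqref{e:unif}.
\end{proof}

\begin{example}
\label{ex:class}
Suppose that $M=A+C+Q$, where $A$ is maximally monotone, $C$ is
$\alpha$-cocoercive, and $Q\colon\HH\to\HH$ is monotone and
$\beta$-Lipschitzian. Let $(\gamma_n)_{n\in\NN}$ and
$(\mu_n)_{n\in\NN}$ lie in a compact subset of
$\left]0,+\infty\right[$, and iterate
\begin{equation}
\left\lfloor
\begin{array}{l}
m_n=J_{\gamma_nA}(x_n-\gamma_nCx_n-\gamma_nQx_n)\\
t_n^*=\gamma_n^{-1}r_n-Qx_n+Qm_n\\
x_{n+1}=x_n-\mu_n\gamma_nt_n^*.
\end{array}
\right.
\end{equation}
Set $\theta_n=\mu_n\gamma_n$ and
$\varepsilon_n=\|r_n\|^2/(4\alpha)$. Then
$t_n^*\in M^{\varepsilon_n}m_n$, and $\rho_n$ is at most a constant
multiple of $\|r_n\|$. Expanding the squares gives
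$2\delta_n-\theta_n\|t_n^*\|^2\geq c_n\|r_n\|^2/\gamma_n$, where we
can take
\begin{equation}
c_n=2-\mu_n-\frac{\gamma_n}{2\alpha}\;\;\text{if}\;Q=0,
\quad\text{and}\quad
c_n=1-\frac{\gamma_n}{2\alpha}-\gamma_n^2\beta^2\;\;
\text{if}\;\mu_n=1.
\end{equation}
The method is thus uniformly regular when $\inf c_n>0$. The first
case covers the relaxed proximal point and forward-backward
algorithms. The second covers Tseng's forward-backward-forward
algorithm and the forward-backward-half-forward algorithm.
\end{example}

\subsection{Block-iterative asynchronous methods}

\begin{proposition}
\label{p:delay}
Let $\eta\in\left]0,1\right[$, $\beta\geq1$, $P\in\NN$, and
$\Theta\in\left]0,+\infty\right]$. For every $n\in\NN$, let
$V_n\colon\HH\to\HH$ be $\eta$-strongly monotone and
$\beta$-Lipschitzian, let $\lambda_n\in[\eta,2-\eta]$, and suppose
that $(m_n,t_n^*)\in\gra M$ satisfies
\begin{equation}
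\label{e:delay}
\|t_n^*-(V_nx_n-V_nm_n)\|\leq
\beta\sum_{j=\max\{0,n-P\}}^{n-1}\|x_{j+1}-x_j\|.
\end{equation}
Set $\varepsilon_n=0$ and $x_{n+1}=x_n-\theta_nt_n^*$, where
\begin{equation}
\label{e:cap}
\theta_n=\min\big\{\Theta,\lambda_n\delta_n/\|t_n^*\|^2\big\}\;\;
\text{if}\;\delta_n>0,\quad\text{and}\quad\theta_n=0\;\;
\text{otherwise}.
\end{equation}
Then $\sum(\|x_{n+1}-x_n\|^2+\rho_n^2)\leq c\,d_Z(x_0)^2$, where $c$
depends only on $(\eta,\beta,P,\Theta)$. In particular, the method is
regular if $\Theta<+\infty$.
\end{proposition}
\begin{proof}
Set $s_n=\|x_{n+1}-x_n\|$. Since
$s_n^2\leq(2-\eta)\theta_n\delta_n$, we have a cut sequence, and
\eqref{e:fej} gives $\sum s_n^2\leq(2/\eta)d_Z(x_0)^2$. Let $e_n$ be
the right-hand side of \eqref{e:delay}. Then
\begin{equation}
\|t_n^*\|\leq\beta\|r_n\|+e_n\quad\text{and}\quad
\delta_n\geq\eta\|r_n\|^2-e_n\|r_n\|.
\end{equation}
If $\|r_n\|>2e_n/\eta$, then $\delta_n\geq\eta\|r_n\|^2/2>0$ and
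$\eta\|r_n\|/2\leq\|t_n^*\|\leq2\beta\|r_n\|$. In turn,
\begin{equation}
s_n=\min\Big\{\Theta\|t_n^*\|,\frac{\lambda_n\delta_n}{\|t_n^*\|}
\Big\}\geq\min\Big\{\frac{\Theta\eta}{2},\frac{\eta^2}{4\beta}\Big\}
\|r_n\|.
\end{equation}
So, whether or not $\|r_n\|>2e_n/\eta$, $\rho_n$ is at most a
constant multiple of $e_n+s_n$. Finally,
$\sum e_n^2\leq\beta^2P^2\sum s_n^2$.
\end{proof}

\begin{example}
\label{ex:ps}
Consider the projective splitting algorithm of \cite{Comb18}, as
presented in \cite[Section~9.3]{Comb24}. Let $A$ and $B$ be the
products of finitely many maximally monotone operators $A_i$ and
$B_k$, let $L$ be bounded and linear, and suppose that the
Kuhn--Tucker operator
\begin{equation}
\label{e:kt}
\kut\colon(x,y^*)\mapsto(Ax+L^*y^*)\times(B^{-1}y^*-Lx)
\end{equation}
has zeros. The iterates are $\bs{x}_n=(x_n,y_n^*)$. At iteration $n$,
the algorithm holds points $(a_{i,n},a_{i,n}^*)\in\gra A_i$ and
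$(b_{k,n},b_{k,n}^*)\in\gra B_k$ such that
\begin{equation}
\label{e:ps}
a_{i,n}+\gamma a_{i,n}^*=x_{i,j}-\gamma(L^*y_j^*)_i
\quad\text{and}\quad
b_{k,n}+\sigma b_{k,n}^*=(Lx_l)_k+\sigma y_{k,l}^*.
\end{equation}
The parameters $\gamma,\sigma\in[\eta,1/\eta]$ and the indices $j,l$
depend on $n$ and on the block. If each operator is activated at
least once in every $R$ consecutive iterations and the delays are at
most $T$, then $j,l\in[n-P,n]$, where $P=R+T$. The half-space is
built from
\begin{equation}
\bs{m}_n=(a_n,b_n^*)\quad\text{and}\quad
\bs{t}_n^*=(a_n^*+L^*b_n^*,b_n-La_n)\in\kut\bs{m}_n.
\end{equation}
Let $V_n$ be the sum of the skew operator
$(x,y^*)\mapsto(-L^*y^*,Lx)$ and the block-diagonal operator with the
entries $\gamma^{-1}$ and $\sigma$ of \eqref{e:ps}. It is
$\eta$-strongly monotone and Lipschitzian with constant
$\beta=1/\eta+\|L\|$. By \eqref{e:ps}, each block of $\bs{t}_n^*$ is
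the corresponding block of $V_n(\bs{x}_j-\bs{m}_n)$ for some
$j\in[n-P,n]$. Hence
\begin{equation}
\bs{t}_n^*-V_n(\bs{x}_n-\bs{m}_n)=
-\sum_{j=\max\{0,n-P\}}^{n-1}\Pi_{j,n}V_n(\bs{x}_{j+1}-\bs{x}_j),
\end{equation}
where each $\Pi_{j,n}$ projects onto a set of blocks. This gives
\eqref{e:delay}.

The original algorithm uses \eqref{e:cap} with $\Theta=+\infty$. With
any finite cap $\Theta$, it is a regular method for $\kut$. In the
\emph{synchronous} case, where all operators are activated at each
iteration without delay, no cap is needed. The algorithm is then an
instance of \eqref{e:warp} with $W=\kut$ and $C=0$, and it is
uniformly regular.
\end{example}

\subsection{Douglas--Rachford splitting}

Given maximally monotone operators $A$ and $B$ on $\HH$, $\gamma>0$,
and $y_0\in\HH$, the Douglas--Rachford algorithm iterates
\begin{equation}
\label{e:dr}
b_n=J_{\gamma B}y_n,\quad a_n=J_{\gamma A}(2b_n-y_n),\quad
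y_{n+1}=y_n+a_n-b_n.
\end{equation}
The idea of analyzing it through pairs in $\gra B$ and the set of
Kuhn--Tucker points is due to Svaiter \cite{Svai11}.

\begin{theorem}
\label{t:dr}
Suppose that $\zer(A+B)\neq\varnothing$, and define $\kut$ by
\eqref{e:kt} with $L=\Id$. Then $\kut$ has property (SC) on
$\HH\oplus\HH$ if and only if, for $\gamma=1$ and every $y_0\in\HH$,
the sequence $(y_n)_{n\in\NN}$ of \eqref{e:dr} converges strongly.
\end{theorem}
\begin{proof}
Set $b_n^*=y_n-b_n\in Bb_n$, $a_n^*=b_n-b_n^*-a_n\in Aa_n$, and
$\bs{x}_n=(b_n,b_n^*)$. Then $(y_n)_{n\in\NN}$ converges strongly if
and only if $(\bs{x}_n)_{n\in\NN}$ does, and $\bs{x}_0$ ranges over
$\gra B$ as $y_0$ ranges over $\HH$. Write
$\bs{t}_n^*=(u_n,u_n^*)=\bs{x}_n-\bs{x}_{n+1}$ and
$\bs{m}_n=(a_n,b_{n+1}^*)$. Since $b_{n+1}+b_{n+1}^*=a_n+b_n^*$,
\begin{equation}
\bs{t}_n^*=(a_n^*+b_{n+1}^*,b_{n+1}-a_n)\in\kut\bs{m}_n
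\quad\text{and}\quad
\bs{x}_n-\bs{m}_n=(u_n+u_n^*,u_n^*).
\end{equation}
Take $\theta_n=1$ and $\varepsilon_n=0$. The monotonicity of $B$
gives $\delta_n=\|\bs{t}_n^*\|^2+\scal{u_n}{u_n^*}
\geq\|\bs{t}_n^*\|^2$, while $\rho_n^2\leq4\|\bs{t}_n^*\|^2$. Thus
$(\bs{x}_n)_{n\in\NN}$ is uniformly $4$-regular for $\kut$. If $\kut$
has property (SC), it converges strongly by Theorem~\ref{t:inv}.

Conversely, suppose that a proximal point sequence
$(z_k,z_k^*)_{k\in\NN}$ for $\kut$ does not converge strongly. For
$k\geq1$, we have $(z_k+z_{k-1}^*-z_k^*,z_k^*)\in\gra B$. Since
$z_{k-1}^*-z_k^*\to0$, the distance from $(z_k,z_k^*)$ to $\gra B$
tends to $0$. Theorem~\ref{t:low} with $K=4$ then provides
$\bs{x}_0\in\gra B$ from which $(\bs{x}_n)_{n\in\NN}$ does not
converge strongly.
\end{proof}

\begin{remark}
By Theorems~\ref{t:inv} and~\ref{t:dr}, every counterexample to the
strong convergence of \eqref{e:dr} with $\gamma=1$ (see
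\cite{Bui20,Bui26}) is one for the primal-dual iterates of every
regular method for $\kut$, from a suitable starting point. This
applies to the regular forms of projective splitting in
Example~\ref{ex:ps} and to the monotone+skew algorithm of
\cite[Section~7.4.1]{Comb24}.
\end{remark}

\subsection{Special cases}

Positive results transfer in the same way.

\begin{corollary}
Suppose that $\gra M$ is symmetric about $(z,0)$ for some $z\in Z$.
Then every regular sequence for $M$ converges strongly.
\end{corollary}
\begin{proof}
The iterates of an odd, nonexpansive, asymptotically regular self-map
of $\HH$ converge strongly \cite[Theorem~1.1]{Bail78}. Applied to
$u\mapsto J_M(z+u)-z$, this gives property (SC). Now use
Theorem~\ref{t:inv}.
\end{proof}

For affine operators, the cap in Example~\ref{ex:ps} can be removed.

\begin{proposition}
\label{p:aff}
Suppose that $\gra M$ is an affine subspace. Then, in
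Proposition~\ref{p:delay}, $x_n\to\proj_Zx_0$, even if
$\Theta=+\infty$.
\end{proposition}
\begin{proof}
Translate so that $\proj_Zx_0=0$. Then $\gra M$ and $Z$ are vector
subspaces, and Fej\'er monotonicity gives $\proj_Zx_n=0$ for every
$n$ \cite[Proposition~5.9]{Livre}. Let $\gamma>0$. The operator
$J=J_{\gamma M}$ is linear and nonexpansive. Set $v_n=m_n-Jm_n$. Then
$(Jm_n,v_n/\gamma)\in\gra M$ and, by subtraction,
$(v_n,t_n^*-v_n/\gamma)\in\gra M$. Hence
$Jt_n^*=v_n/\gamma\in M(Jm_n)$ and $\scal{Jm_n}{Jt_n^*}\geq0$. With
$s_n=\|x_{n+1}-x_n\|$, we obtain
\[
\|Jx_{n+1}\|^2\leq\|Jx_n\|^2+2s_n\rho_n+s_n^2
\quad\text{and}\quad
\|x_n-Jx_n\|\leq(2+\gamma)\rho_n\to0.
\]
Therefore
$\lim\|x_n\|^2\leq\|J_{\gamma M}x_N\|^2+
\sum_{n\geq N}(2s_n\rho_n+s_n^2)$ for every $N$. Let
$\gamma\uparrow+\infty$, and then let $N\to+\infty$.
\end{proof}

\section{The role of the embedding}
\label{sec:5}

\subsection{Preview}

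For regular methods, Theorem~\ref{t:inv} leaves the embedding as the
only possible influence on strong convergence. The classical
sufficient conditions, such as oddness, compactness, strong
monotonicity, or $\operatorname{int}Z\neq\varnothing$, are all
preserved by renorming. One might therefore expect property (SC) to
be preserved as well. We show that it is not.

Our function is separable over four-dimensional blocks. When these
blocks are orthogonal, the iterates cannot move mass from one block
to another, and they converge strongly. For a slanted scalar product,
mass is passed from block to block indefinitely. The use of a cone
over a slowly traversed curve which tends weakly to zero follows
Hundal \cite{Hund04}. The additional requirement here is that the
relevant inequalities hold in each block separately.

\subsection{Renorming}

Let $\HH$ have the orthonormal basis $(p_j,q_j,r_j,s_j)_{j\in\ZZ}$,
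and let $P_j$ be the projector onto the block
$\HH_j=\operatorname{span}\{p_j,q_j,r_j,s_j\}$. Let $\Pi$ be the
self-adjoint involution which, for every $j$, exchanges $r_j$ with
$p_{j+1}$ and $s_j$ with $q_{j+1}$. Set
\begin{equation}
\label{e:U}
\kappa=1/\sqrt2\quad\text{and}\quad U=\Id+\kappa\Pi.
\end{equation}
Then $U$ is self-adjoint and $(1-\kappa)$-strongly monotone.

\begin{lemma}
\label{l:cones}
There exist closed convex cones $C_{k,j}\subset\HH_j$, vectors
$u_k\in\HH$, and numbers $c_k\in\left]0,1\right]$ such that the cones
$C_k=\{x\in\HH\mid(\forall j\in\ZZ)\;P_jx\in C_{k,j}\}$ satisfy the
following.
\begin{enumerate}
\item
\label{l:ci}
$C_0\supset C_1\supset\cdots$ and $\bigcap_{k\in\NN}C_k=\{0\}$.
\item
\label{l:cii}
$u_k\in C_k$, $u_0=r_0$, and $u_k\rightharpoonup0$.
\item
\label{l:ciii}
$\prod_{k\in\NN}c_k>0$, and
$\scal{x}{u_{k+1}}_U\geq c_k\scal{x}{u_k}_U$ for every $x\in C_k$.
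\end{enumerate}
\end{lemma}
\begin{proof}
Define a curve $u\colon\left[0,+\infty\right[\to\HH$ by traversing,
for $j=0,1,\ldots$, the following three arcs, each parametrized by
$\vartheta\in[0,\pi/2]$:
\begin{equation}
\label{e:arcs}
\begin{array}{ll}
\text{(a)}&\kappa p_{j+1}+\cos\vartheta\,(r_j-\kappa p_{j+1})
+\kappa\sin\vartheta\,s_j,\\
\text{(b)}&\kappa s_j+\kappa\cos\vartheta\,p_{j+1}
+\sin\vartheta\,(q_{j+1}-\kappa s_j),\\
\text{(c)}&\cos\vartheta\,q_{j+1}+\sin\vartheta\,r_{j+1}.
\end{array}
\end{equation}
They lead from $r_j$ to $\kappa(s_j+p_{j+1})$, then to $q_{j+1}$, and
then to $r_{j+1}$. All the coordinates of $u$ are nonnegative. Let
$u'$ be the right derivative of $u$. On the three arcs, $Uu'$ equals
\begin{equation}
\begin{array}{ll}
\text{(a)}&-\frac12\sin\vartheta\,r_j+\kappa\cos\vartheta\,s_j
+\frac12\cos\vartheta\,q_{j+1},\\[1mm]
\text{(b)}&-\frac12\sin\vartheta\,r_j-\kappa\sin\vartheta\,p_{j+1}
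+\frac12\cos\vartheta\,q_{j+1},\\[1mm]
\text{(c)}&-\sin\vartheta\,(\kappa s_j+q_{j+1})
+\cos\vartheta\,(r_{j+1}+\kappa p_{j+2}).
\end{array}
\end{equation}
We claim that
\begin{equation}
\label{e:block}
(\forall i\in\ZZ)\quad0\leq t\leq\hat t\;\Rightarrow\;
\scal{P_iu(\hat t)}{Uu'(t)}\geq0.
\end{equation}
It suffices to examine the blocks in which a negative coordinate of
$Uu'(t)$ meets a nonzero coordinate of $u(\hat t)$. The coordinate of
$u$ along $r_j$ vanishes from the end of arc (a) onward, those along
$s_j$ and $p_{j+1}$ from the end of arc (b), and that along $q_{j+1}$
from the end of arc (c). So the only cases to examine have $t$ and
$\hat t$ on the same arc, at angles $\vartheta\leq\hat\vartheta$,
with $i=j$ on arc (a) and $i=j+1$ on arcs (b) and (c). The scalar
product is then $\frac12\sin(\hat\vartheta-\vartheta)$ on arcs (a)
and (b), and $\sin(\hat\vartheta-\vartheta)$ on arc (c). This proves
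\eqref{e:block}.

Number the arcs consecutively by $l\in\NN$, and divide arc $l$ into
$2^{l+1}$ equal parts. Let $0=t_0<t_1<\cdots$ be the division points,
and set $\phi_k=t_{k+1}-t_k$, $c_k=\cos\phi_k$, and $u_k=u(t_k)$. Let
$C_{k,j}$ be the closed convex cone generated by
$\{P_ju(t)\mid t\geq t_k\}$.

\ref{l:ci}--\ref{l:cii}: The curve is bounded and, for each $j$,
$P_ju(t)=0$ for all large $t$.

\ref{l:ciii}: Since $\phi_k\leq\pi/4$ and $\sum\phi_k^2<+\infty$, the
product is positive. Let $w\in\{\kappa p_{j+1},\kappa s_j,0\}$ be the
constant term in \eqref{e:arcs} of the arc that contains
$[t_k,t_{k+1}]$. The addition formulas give
\begin{equation}
u_{k+1}=c_ku_k+(1-c_k)w+\sin\phi_k\,u'(t_k).
\end{equation}
Let $x\in C_k$. Then $\scal{x}{Uw}\geq0$, because $x$ and $Uw$ have
nonnegative coordinates. Moreover, summing \eqref{e:block} over the
blocks gives $\scal{x}{Uu'(t_k)}\geq0$.
\end{proof}

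\begin{theorem}
\label{t:ren}
Let $\HH$ and $U$ be as in \eqref{e:U}. There exists a convex
function $f\colon\HH\to\RR$, with a $1$-Lipschitzian gradient and
$\Argmin f=\{0\}$, such that
\begin{enumerate}
\item
\label{t:reni}
$\nabla f$ has property (SC) on $\HH$;
\item
\label{t:renii}
$U^{-1}\circ\nabla f$ does not have property (SC) on $\HH_U$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the objects of Lemma~\ref{l:cones}. For weights
$\omega_k\in\left]0,2^{-k-1}\right]$ to be selected, set
\begin{equation}
f=\frac12\sum_{i\in\NN}\omega_id_{C_i}^2\quad\text{and}\quad
f_k=\frac12\sum_{i=0}^k\omega_id_{C_i}^2.
\end{equation}
Then $f$ is convex, $\nabla f=\sum\omega_i(\Id-\proj_{C_i})$ is
$1$-Lipschitzian, $\Argmin f=\{0\}$, and $\Argmin f_k=C_k$.

\ref{t:reni}: The projectors $\proj_{C_i}$ act block by block. Hence
$\nabla f$ is a direct sum of continuous monotone operators on the
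spaces $\HH_j$, each vanishing at $0$. If $x_{n+1}=J_{\nabla f}x_n$,
then $(P_jx_n)_{n\in\NN}$ is a proximal point sequence in a Euclidean
space. It therefore converges, and $\|P_jx_n\|\leq\|P_jx_0\|$. By
dominated convergence, $(x_n)_{n\in\NN}$ converges strongly.

\ref{t:renii}: Let $(x_n)_{n\in\NN}$ be the proximal point sequence
in $\HH_U$ given by
\begin{equation}
\label{e:ppaU}
x_0=u_0\quad\text{and}\quad U(x_n-x_{n+1})=\nabla f(x_{n+1}),
\end{equation}
and define $(x_n^k)_{n\in\NN}$ in the same way with $f_k$ in place of
$f$. For continuous monotone operators $F,G\colon\HH\to\HH$ and
$x,y\in\HH$, strong monotonicity of $U$ gives
\begin{equation}
(1-\kappa)\|x-y\|\leq\|(U+F)x-(U+G)y\|+\|Fx-Gx\|.
\end{equation}
Moreover, $\|x-\proj_{C_i}x\|\leq\|x\|$. By induction on $n$, each
iterate in \eqref{e:ppaU} is therefore a continuous function of the
sequence of nonnegative weights, in the norm of $\ell^1$.

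Set $\pi_k=\frac12\prod_{i<k}c_i$. We construct inductively weights
$\omega_k$ and indices $n_0<n_1<\cdots$ such that
\begin{equation}
\label{e:ind}
(\forall i\in\{0,\ldots,k\})\quad
\scal{x_{n_i}^k}{u_i}_U>\pi_i.
\end{equation}
For $k=0$, take $n_0=0$ and $\omega_0=1/2$. Now assume
\eqref{e:ind}. For $i\leq k$ and $x\in\HH$, the vector
$x-\proj_{C_i}x$ lies in the polar cone of $C_i$, and $u_k\in C_i$.
Hence $\scal{\nabla f_k(x)}{u_k}\leq0$, which makes
$(\scal{x_n^k}{u_k}_U)_{n\in\NN}$ nondecreasing. The weak limit
$\bar x\in C_k$ of $(x_n^k)_{n\in\NN}$ thus satisfies
$\scal{\bar x}{u_k}_U>\pi_k$, and Lemma~\ref{l:cones}\ref{l:ciii}
gives $\scal{\bar x}{u_{k+1}}_U>\pi_{k+1}$. Choose $n_{k+1}>n_k$ such
that $\scal{x_{n_{k+1}}^k}{u_{k+1}}_U>\pi_{k+1}$. By continuity,
these finitely many strict inequalities persist for
$(x_n^{k+1})_{n\in\NN}$ if $\omega_{k+1}>0$ is small enough. This
completes the induction.

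Letting $k\to+\infty$ in \eqref{e:ind}, we obtain
$\scal{x_{n_i}}{u_i}_U\geq\inf_k\pi_k>0$ for every $i\in\NN$. Since
$u_i\rightharpoonup0$, the sequence $(x_n)_{n\in\NN}$ cannot converge
strongly.
\end{proof}

\subsection{Kuhn--Tucker and Douglas--Rachford embeddings}

A change of scalar product can be hidden in the way an operator is
split.

\begin{lemma}
\label{l:skew}
Let $M$ be a maximally monotone operator with zeros on a real Hilbert
space $\mathcal X$, let $S\colon\mathcal X\to\mathcal X$ be bounded,
linear, and skew, and let $\gamma>0$. Set $A=M+S$, $B=-S$, and
$V=\Id-\gamma^2S^2$. Then the sequence $(y_n)_{n\in\NN}$ of
\eqref{e:dr} converges strongly for every $y_0$ if and only if
$V^{-1}\circ M$ has property (SC) on $\mathcal X_V$.
\end{lemma}
\begin{proof}
The operator $V=(\Id+\gamma S)(\Id-\gamma S)$ is self-adjoint and
strongly monotone, and it commutes with $S$. We have
$y_n=(\Id-\gamma S)b_n$ and $2b_n-y_n=(\Id+\gamma S)b_n$. Hence
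\eqref{e:dr} reads
\begin{equation}
(\Id+\gamma S)(b_n-a_n)\in\gamma Ma_n\quad\text{and}\quad
(\Id-\gamma S)(b_n-b_{n+1})=b_n-a_n.
\end{equation}
Set $t_n^*=(b_n-b_{n+1})/\gamma$, $m_n=a_n$, $\theta_n=\gamma$, and
$\varepsilon_n=0$. Then $t_n^*\in V^{-1}(Mm_n)$ and
$b_n-m_n=\gamma(\Id-\gamma S)t_n^*$. On $\mathcal X_V$, the operator
$S$ is still skew and has the same norm. In that space, therefore,
\[
2\delta_n-\theta_n\|t_n^*\|_V^2=\gamma\|t_n^*\|_V^2
\quad\text{and}\quad
\rho_n^2\leq\big(1+\gamma^2+\gamma^4\|S\|^2\big)\|t_n^*\|_V^2.
\]
Since $\Id-\gamma S$ is an isomorphism, $b_0\mapsto(b_n)_{n\in\NN}$
is a uniformly regular method for $V^{-1}\circ M$, and
$(b_n)_{n\in\NN}$ converges strongly exactly when $(y_n)_{n\in\NN}$
does. Apply Theorem~\ref{t:inv}.
\end{proof}

\begin{theorem}
\label{t:emb}
Each of the following situations occurs for some monotone
Lipschitzian operators $A$ and $B$ on a separable real Hilbert space,
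with $B$ linear and $\zer(A+B)=\{0\}$. Here $\kut$ is given by
\eqref{e:kt} with $L=\Id$.
\begin{enumerate}
\item
\label{t:ei}
$A+B$ has property (SC) and $\kut$ does not.
\item
\label{t:eii}
$\kut$ has property (SC) and $A+B$ does not.
\item
\label{t:eiii}
The sequence $(y_n)_{n\in\NN}$ of \eqref{e:dr} converges strongly for
every $y_0$ if $\gamma=1$, and fails to do so for some $y_0$ if
$\gamma=(5+4\sqrt2)^{1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\HH$ and $f$ from Theorem~\ref{t:ren}. The eigenspaces
$\HH_\pm=\ker(\Pi\mp\Id)$ are infinite-dimensional and
$\HH=\HH_+\oplus\HH_-$. Set
$U_{\mu,\nu}=\mu\proj_{\HH_+}+\nu\proj_{\HH_-}$. For $\mu,\nu>0$, let
$\mathcal X_{\mu,\nu}=\HH_{U_{\mu,\nu}}$ and
$M_{\mu,\nu}=U_{\mu,\nu}^{-1}\circ\nabla f$. Multiplying $\mu$ and
$\nu$ by a common factor only changes the proximal parameter. By
Example~\ref{ex:class} and Theorem~\ref{t:inv}, whether $M_{\mu,\nu}$
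has property (SC) on $\mathcal X_{\mu,\nu}$ thus depends only on
$\mu/\nu$. By Theorem~\ref{t:ren}, it does if $\mu/\nu=1$, and it
does not if $\mu/\nu$ equals
\begin{equation}
\xi=\frac{1+\kappa}{1-\kappa}=3+2\sqrt2.
\end{equation}

By pairing the vectors of orthonormal bases of $\HH_+$ and of
$\HH_-$, we obtain a skew operator $\Omega$ which leaves both spaces
invariant and satisfies $\Omega^2=-\Id$. For $\beta_\pm\geq0$, the
operator $S=\Omega\circ U_{\beta_+,\beta_-}$ is skew on
$\mathcal X_{\mu,\nu}$. On this space, set $A=M_{\mu,\nu}+S$ and
$B=-S$. By Lemma~\ref{l:skew}, \eqref{e:dr} converges strongly for
every $y_0$ if and only if property (SC) holds for the ratio
\begin{equation}
\varrho(\gamma)=
\frac{\mu(1+\gamma^2\beta_+^2)}{\nu(1+\gamma^2\beta_-^2)}.
\end{equation}
Thus $\varrho(0)$ decides property (SC) for $A+B$ and, by
Theorem~\ref{t:dr}, $\varrho(1)$ decides it for $\kut$.

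\ref{t:ei}: Take $(\mu,\nu,\beta_+^2,\beta_-^2)=(1,1,\xi-1,0)$. Then
$\varrho(0)=1$ and $\varrho(1)=\xi$.

\ref{t:eii}: Take $(\mu,\nu,\beta_+^2,\beta_-^2)=(\xi,1,0,\xi-1)$.
Then $\varrho(0)=\xi$ and $\varrho(1)=1$.

\ref{t:eiii}: Take $(\mu,\nu,\beta_+^2,\beta_-^2)=(1,2,1,0)$. Then
$\varrho(\gamma)=(1+\gamma^2)/2$, which equals $1$ and $\xi$ at the
two stated values of $\gamma$.
\end{proof}

\begin{remark}
In case \ref{t:ei}, Tseng's method converges strongly from every
starting point and for all the parameters of Example~\ref{ex:class},
while no regular form of projective splitting converges strongly from
every starting point. In case \ref{t:eii}, the roles are reversed.
Case \ref{t:eiii} is consistent with Theorem~\ref{t:inv}, since the
step size of the Douglas--Rachford algorithm is part of its
embedding. Finally, by joining the ratios $1$ and $\xi$ with a fine
geometric progression, we find arbitrarily close pairs of scalar
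products such that the gradient of $f$ has property (SC) for one and
not for the other.
\end{remark}

\section{Extensions and limitations}
\label{sec:6}

Some restriction on the cuts is necessary in Section~\ref{sec:3}.
Indeed, since $J_{\gamma M}x\to\proj_Zx$ as $\gamma\uparrow+\infty$,
one can always select parameters, depending on $M$ and $x_0$, such
that $x_{n+1}=J_{\gamma_nM}x_n$ halves the distance to $Z$ at every
step. These cut sequences converge strongly whether or not $M$ has
property (SC). The cap in Example~\ref{ex:ps} excludes arbitrarily
large step sizes, which delayed data could otherwise produce. Apart
from the affine case of Proposition~\ref{p:aff}, we do not know
whether the uncapped asynchronous algorithm obeys the invariance
principle.

Proposition~\ref{p:delay} also applies to the inertial scheme of
\cite[Section~11]{Comb24} when $C=0$, the kernels are uniformly
strongly monotone and Lipschitzian, and the inertial coefficients
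$\alpha_n$ are bounded. There,
$t_n^*=V_n(x_n+\alpha_n(x_n-x_{n-1}))-V_nm_n$ with $x_{-1}=x_0$, so
that \eqref{e:delay} holds with $P=1$. With capped step sizes, this
form of inertia can therefore neither restore strong convergence nor
improve an exact polynomial order of the proximal point algorithm.

Our statements concern the iterates in the embedding space and their
behavior over all starting points, or over a ball. They do not assert
that two methods issued from the same point have the same limit, and
they do not address the convergence of the primal component alone.
Methods of Haugazeau or Halpern type are not Fej\'er monotone in
general and lie outside their scope.

\begin{thebibliography}{99}

\bibitem{Bail78}
J.-B. Baillon, R. E. Bruck, and S. Reich, On the asymptotic behavior
of nonexpansive mappings and semigroups in Banach spaces,
\emph{Houston J. Math.} 4 (1978), 1--9.

\bibitem{Bart25}
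S. Bartz, H. H. Bauschke, and Y. Gao, Baillon--Bruck--Reich
revisited: divergent-series parameters and strong convergence in the
linear case, arXiv:2512.22817, 2025.

\bibitem{Livre}
H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{Bui20}
M. N. B\`ui and P. L. Combettes, The Douglas--Rachford algorithm
converges only weakly, \emph{SIAM J. Control Optim.} 58 (2020),
1118--1120.

\bibitem{Bui26}
M. N. B\`ui, H. Luo, and X. Wang, The Douglas--Rachford algorithm for
normal cones converges only weakly, arXiv:2610.26147, 2026.

\bibitem{Bura97}
R. S. Burachik, A. N. Iusem, and B. F. Svaiter, Enlargement of
monotone operators with applications to variational inequalities,
\emph{Set-Valued Anal.} 5 (1997), 159--180.

\bibitem{Bura99}
R. S. Burachik and B. F. Svaiter, $\varepsilon$-enlargements of
maximal monotone operators in Banach spaces, \emph{Set-Valued Anal.}
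7 (1999), 117--132.

\bibitem{Comb24}
P. L. Combettes, The geometry of monotone operator splitting methods,
\emph{Acta Numer.} 33 (2024), 487--632; arXiv:2310.08443.

\bibitem{Comb18}
P. L. Combettes and J. Eckstein, Asynchronous block-iterative
primal-dual decomposition methods for monotone inclusions,
\emph{Math. Program.} 168 (2018), 645--672.

\bibitem{Cont19}
A. Contreras and J. Peypouquet, Asymptotic equivalence of evolution
equations governed by cocoercive operators and their forward
discretizations, \emph{J. Optim. Theory Appl.} 182 (2019), 30--48.

\bibitem{Dao26}
M. N. Dao, M. K. Tam, and T. D. Truong, Weak and strong convergence
of a general splitting approach for monotone multioperator
inclusions, arXiv:2611.05884, 2026.

\bibitem{Gene75}
A. Genel and J. Lindenstrauss, An example concerning fixed points,
\emph{Israel J. Math.} 22 (1975), 81--86.

\bibitem{Gule91}
O. G\"uler, On the convergence of the proximal point algorithm for
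convex minimization, \emph{SIAM J. Control Optim.} 29 (1991),
403--419.

\bibitem{Hund04}
H. S. Hundal, An alternating projection that does not converge in
norm, \emph{Nonlinear Anal.} 57 (2004), 35--61.

\bibitem{Miya82}
I. Miyadera and K. Kobayasi, On the asymptotic behaviour of
almost-orbits of nonlinear contraction semigroups in Banach spaces,
\emph{Nonlinear Anal.} 6 (1982), 349--365.

\bibitem{Noch00}
R. H. Nochetto, G. Savar\'e, and C. Verdi, A posteriori error
estimates for variable time-step discretizations of nonlinear
evolution equations, \emph{Comm. Pure Appl. Math.} 53 (2000),
525--589.

\bibitem{Pass81}
G. B. Passty, Preservation of the asymptotic behavior of a nonlinear
contraction semigroup by backward differencing, \emph{Houston J.
Math.} 7 (1981), 103--110.

\bibitem{Peyp10}
J. Peypouquet and S. Sorin, Evolution equations for maximal monotone
operators: asymptotic analysis in continuous and discrete time,
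\emph{J. Convex Anal.} 17 (2010), 1113--1163.

\bibitem{Solo99}
M. V. Solodov and B. F. Svaiter, A hybrid approximate
extragradient-proximal point algorithm using the enlargement of a
maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999),
323--345.

\bibitem{Svai11}
B. F. Svaiter, On weak convergence of the Douglas--Rachford method,
\emph{SIAM J. Control Optim.} 49 (2011), 280--287.

\end{thebibliography}
\end{document}
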